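# Robust Learning of Halfspaces and Single-Index Models under Arbitrary Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agnostic learning when the covariates come from $k$ unobserved groups, each with its own log-concave distribution. Nothing is assumed about the weights, means, covariances or separation of the groups. We give an algorithm that runs in time $\mathrm{poly}(d,k,1/\epsilon)$ and has squared error $O(\log^{16}(2k/\epsilon))\cdot\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}$ is the error of the best monotone single-index model. The guarantee extends to subpopulations of such mixtures and to corrupted covariates. For halfspaces we improve the ratio to $O(\log^{16}(2k))$, a constant for every fixed $k$, at the cost of a running time that is also polynomial in the number of bits of precision. The algorithms do not estimate the mixture. They cut space along directions with slowly decaying tails, and an entropy argument shows that most of the mass ends in cells of inverse-polynomial probability.

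## 1 Introduction

Data are often pooled from several populations, with no record of which population produced each example. Efficient algorithms that tolerate adversarial label noise, however, are mostly analyzed for a single well-behaved population.

Some assumption on the covariates is needed. Without one, no constant-factor approximation for halfspaces is possible in polynomial time under average-case assumptions [Dan16], and the classical ratio is nearly linear in the dimension [KL93]. Some loss in the ratio is also needed, since error $\mathrm{OPT}+\epsilon$ is hard to attain even under one Gaussian [DKR23].

For one population, much is known. Under a log-concave distribution there are constant-factor learners for homogeneous halfspaces [ABL17] and, recently, for general halfspaces [Zhe26], extending the Gaussian result of [DKS18a]. For monotone single-index models a constant factor is known under the Gaussian [WZDD25].

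These results do not transfer to mixtures. The target direction may have very different variances in different groups, so a few corrupted labels in a wide group can outweigh all the correct labels in a narrow one. Nor can one first learn the groups: even for Gaussians, this takes $d^{\Omega(k)}$ time in the statistical query model [DKS17]. We therefore ask:

> *Can halfspaces and monotone single-index models be learned with near-optimal error under an arbitrary mixture of $k$ log-concave distributions, in time polynomial in $d$, $k$ and $1/\epsilon$?*

We show that they can, up to polylogarithmic factors that do not depend on $d$.

The closest earlier work is [DKM26], which studies reweightings of *one* log-concave distribution. Among other results, it gives a fully polynomial partial learner for halfspaces that loses polylogarithmic factors. Mixtures are not bounded reweightings of this kind. Already the equal mixture of $N(0,I)$ and $N(0,4I)$ has density ratio exponential in $d$ relative to every log-concave distribution. Appendix A discusses further related work and the origins of our tools.

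### 1.1 Problem Setup

A probability measure is *log-concave* if it has a log-concave density on some affine subspace. Point masses are included.

**Definition 1.1 (Covered distribution).** A distribution $\mu$ on $\mathbb R^d$ is *$(k,\tau)$-covered* if
$$\mu\le Q_1+\dots+Q_k+N$$
for log-concave probability measures $Q_i$ and a measure $N$ of total mass at most $\tau$.

A mixture of $k$ log-concave distributions is $(k,0)$-covered. A distribution within total variation distance $\tau$ of such a mixture is $(k,\tau)$-covered. A distribution with density at most $1/s$ relative to such a mixture is $(k\lceil1/s\rceil,0)$-covered. The last case includes every subpopulation of mass at least $s$.

**Problem 1.2.** We are given $k$ and samples from a distribution on $\mathbb R^d\times[0,1]$ whose $x$-marginal is $(k,\tau)$-covered. Let $L(F)=\mathbb E(F(x)-y)^2$ and
$$\mathrm{OPT}=\inf\{L(\sigma(w\cdot x)) : w\in\mathbb R^d,\ \sigma \text{ nondecreasing}\}.$$
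The goal is to find a predictor $F$ with $L(F)$ comparable to $\mathrm{OPT}+\tau$.

The link $\sigma$ is unknown and need not be continuous, and $\|w\|$ is unrestricted.

### 1.2 Main Result

**Theorem 1.3 (Informal; see Theorems 3.3 and 3.4).** Problem 1.2 can be solved in time $\mathrm{poly}(d,k,1/\epsilon)$ with
$$L(F)\le O(\log^{16}(2k/\epsilon))\,(\mathrm{OPT}+\tau)+\epsilon .$$
For halfspaces under a mixture of $k$ log-concave distributions, the ratio for the zero-one loss improves to $O(\log^{16}(2k))$.

To our knowledge, no polylogarithmic ratio was known in fully polynomial time, even for halfspaces under arbitrary Gaussian mixtures.

We do not obtain a ratio independent of $k$, and the exponents in the running time are large. The learners are improper, and this appears necessary. Any $k$ points form a mixture of $k$ point masses, and approximating the best halfspace on them within polylogarithmic factors is quasi-NP-hard [ABSS97].

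### 1.3 Technical Overview

Suppose that every linear form has fourth moment at most $K$ times its squared second moment. Then label noise of rate $O(1/K)$ cannot cancel the correlation between the label and the target form, so least squares gives a weak predictor. We look for a region where this holds with $K=\mathrm{polylog}(k)$, and then boost.

A semidefinite program either certifies the moment bound or leads to a *tail cut*. This is a linear form whose tail, between two thresholds, decays more slowly than any log-concave tail can. We split along the cut and continue in one of the parts.

A cut may remove only a $1/\mathrm{poly}(k)$ fraction of the mass. The splitting can therefore have polynomial depth, and the cells could become exponentially small. We rule this out with a potential that has two terms: the entropy of the hidden group, and the relative entropy of each group from the nearest log-concave distribution. It starts at $O(\log k)$. Much of the mass beyond a tail cut must come either from groups that are overrepresented there or from groups that are far from log-concave. In both cases the potential falls by a constant fraction of the entropy of the split. Hence a typical cell has mass $k^{-O(1)}$.

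The second term of the potential lets us treat covered distributions, and not only exact mixtures. This is needed because boosting destroys log-concavity, but only increases the covering number by a factor $\mathrm{poly}(1/\epsilon)$.

## 2 Preliminaries

The symbols $c,C$ denote positive universal constants that may change between occurrences. Logarithms are natural. We write $|\nu|$ for the mass of a measure, $\hat{\mathbb E}$ for a sample average, $\mathrm{kl}$ for binary relative entropy, and $\mathrm{clip}$ for truncation to $[-1,1]$. We use $\mathrm{kl}(u\|q)\ge u\log(u/q)-u$.

We append a coordinate equal to $1$ to $x$, so affine functions are linear. This preserves Definition 1.1. Log-concavity is also preserved by conditioning on a convex set and by reweighting with a log-concave function.

If $\mu$ is $(k,\tau)$-covered, multiplying each term of the cover by the Radon–Nikodym derivative of $\mu$ with respect to their sum gives
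$$\mu=\mu_0+\mu_1+\dots+\mu_k,\qquad |\mu_0|\le\tau,\qquad \mu_i\le Q_i\quad(i\ge1). \tag{1}$$

Running times count arithmetic operations on reals. Conditional and reweighted distributions are sampled by rejection, with a polynomial cap on the number of draws. A call that exceeds the cap is discarded.

In the next two facts, $Q$ is any log-concave distribution.

**Fact 2.1 (Borell's lemma [Bor74]).** For every vector $g$, every $t>0$ and every $r>1$,
$$Q(|g\cdot x|>rt)\le \big(2Q(|g\cdot x|>t)\big)^{(r+1)/2}.$$

**Fact 2.2 ([CW01]).** There is a universal $c_0>0$ such that every polynomial $f$ of degree at most four satisfies
$$Q(|f|<c_0\,\mathbb E_Q|f|)\le\tfrac14,\qquad \|f\|_{L^r(Q)}\le Cr^4\|f\|_{L^1(Q)}\quad(r\ge1).$$

**Fact 2.3 ([Let26]; also a consequence of [BKL26]).** If $z$ is isotropic and log-concave and $B$ is symmetric, then $\mathrm{Var}(z^\top Bz)\le C\|B\|_F^2$.

The earlier bound of [Kla23] gives Fact 2.3 with an extra factor $\log d$. Using it instead would cost a factor $\mathrm{polylog}(d)$ in our ratios.

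A *pseudo-expectation* is a linear functional $\mathcal L$ on quartic forms in $v\in\mathbb R^d$ that is nonnegative on squares of quadratic forms. It defines a semi-inner product on symmetric matrices,
$$\langle A,B\rangle_{\mathcal L}=\mathcal L[(v^\top Av)(v^\top Bv)].$$
This is nonnegative for $A,B\succeq0$, because the product is then a sum of squares. In particular, $0\preceq A\preceq B$ implies $\|A\|_{\mathcal L}\le\|B\|_{\mathcal L}$. The following known consequence of Fact 2.3 (see [KSS18, Sto26]) is proved in Appendix B.

**Lemma 2.4.** If $Q$ is log-concave and $S=\mathbb E_Q xx^\top$, then $\mathbb E_Q\|xx^\top\|_{\mathcal L}^2\le C\|S\|_{\mathcal L}^2$ for every $\mathcal L$.

## 3 Algorithm and Analysis

Set $R=4096$. The constants are chosen in the following order. First, $\beta>0$ is small enough for the estimates below. Second, $K(k)=C_1\log^{16}k$ with $C_1$ large. Third, $k_0$ is large. We assume $k\ge k_0$, since increasing $k$ preserves a cover.

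**Definition 3.1 (Tail cut).** A vector $g$ is a *tail cut of mass $p$* for $\mu$ if
$$p=\mu(|g\cdot x|>R)\in(0,\beta]\qquad\text{and}\qquad\mu(|g\cdot x|>1)\le p^{1/128}.$$
Its three *parts* are $B_0=\{|g\cdot x|\le R\}$ and $B_\pm=\{\pm g\cdot x>R\}$.

**Definition 3.2 (Regular weights).** Weights $\omega\in[0,1]^n$ on a sample are *$K$-regular* if $\hat{\mathbb E}\omega\ge1/2$ and
$$\hat{\mathbb E}[\omega(v\cdot x)^4]\le K\|v\|_\omega^4\quad\text{for all }v,\qquad\text{where }\|v\|_\omega^2=\hat{\mathbb E}[\omega(v\cdot x)^2].$$

The main subroutine is Algorithm 1. It calls the procedure CutOrCertify of Lemma 3.5, and $C_2$ is a large universal integer.

> **Algorithm 1: Finding a regular cell**
>
> **Input:** $k$, and samples from a labeled distribution $P$ with marginal $\mu$.
>
> 1. Set $k'=k^{C_2+1}$, $T=(k')^5$ and $A=\mathbb R^d$. Draw an anchor $x^*\sim\mu$.
> 2. Repeat at most $T$ times:
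>    - Draw a fresh sample of size $\mathrm{poly}(d,k)$ from $P(\cdot\mid A)$.
>    - Run CutOrCertify for $\mu(\cdot\mid A)$ on it, with parameters $k'$ and $\delta=1/(100T)$.
>    - If it returns $g$, intersect $A$ with the part of $g$ containing $x^*$.
>    - If it returns weights $\omega$, **output** $A$, the sample and $\omega$.
>    - If it fails, stop.

### 3.1 Main Result

**Theorem 3.3 (Single-index models).** For $\epsilon,\delta\in(0,1/2]$ there is an algorithm for Problem 1.2 that uses $\mathrm{poly}(d,k,1/\epsilon,\log(1/\delta))$ time and samples. With probability at least $1-\delta$, it outputs a polynomial-time evaluable $F:\mathbb R^d\to[0,1]$ with
$$L(F)\le C\log^{16}(2k/\epsilon)\,(\mathrm{OPT}+\tau)+\epsilon .$$

For labels in $\{0,1\}$, thresholding $F$ at $1/2$ gives zero-one error at most $4L(F)$. Thus Theorem 3.3 applies to halfspaces.

For exact mixtures we can remove $\epsilon$ from the ratio. For labels in $\{\pm1\}$ and $\gamma\in(0,1)$, let
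$$\mathrm{OPT}_\gamma=\inf_{\|w\|=1}\Pr[\,y\,w\cdot x\le\gamma\|x\|\,].$$

**Theorem 3.4 (Halfspaces).** Suppose the marginal is a mixture of $k$ log-concave distributions. In time $\mathrm{poly}(d,k,1/\epsilon,\log(1/\gamma),\log(1/\delta))$ one can find, with probability at least $1-\delta$, a classifier with error at most
$$C\log^{16}(2k)\,\mathrm{OPT}_\gamma+\epsilon .$$

Here $\gamma$ is a precision parameter and may be exponentially small. Theorem 3.4 is proved in Appendix D.

### 3.2 Overview of the Analysis

Each round of Algorithm 1 is governed by the following lemma, proved in Appendix C.

**Lemma 3.5 (Cut or certify).** There is a procedure with the following properties. It receives $k\ge k_0$, $\delta\in(0,1)$ and a sample of any size $n\ge\mathrm{poly}(d,k,1/\delta)$ from a distribution $\mu$. It uses $\mathrm{poly}(n)$ time and additional samples. It returns a vector, returns weights on the sample, or fails.

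Returned weights are always $K(k)$-regular and satisfy $\hat{\mathbb E}\omega\ge1-1/(100K(k))$. Moreover, with probability at least $1-\delta$:

- (a) any returned vector is a tail cut for $\mu$ of mass at least $k^{-4}/8$;
- (b) if $\mu$ is $(k,1/(1000K(k)))$-covered, the procedure does not fail.

Regular weights are useful for the following reason.

**Lemma 3.6 (Correlation).** Let $\omega$ be $K$-regular, with $K\ge1$, on a sample with labels in $\{\pm1\}$. Let $b_\omega=\hat{\mathbb E}[\omega yx]$. If $y\,w\cdot x\le0$ on at most a $1/(8K)$ fraction of the sample, then
$$b_\omega\cdot w\ge\frac{\|w\|_\omega}{2\sqrt K}>0 .$$

*Proof.* Some point of positive weight has $y\,w\cdot x>0$, so we may normalize $\|w\|_\omega=1$. By Hölder's inequality, $1\le(\hat{\mathbb E}\,\omega|w\cdot x|)^{2/3}K^{1/3}$, so $\hat{\mathbb E}\,\omega|w\cdot x|\ge K^{-1/2}$. Again by Hölder's inequality, the points with $y\,w\cdot x\le 0$ contribute at most $(8K)^{-3/4}K^{1/4}\le K^{-1/2}/4$ to this average. Subtracting twice their contribution proves the claim. ∎

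It remains to show that Algorithm 1 stops before its cell becomes too small.

### 3.3 Potential Decrease

Fix a decomposition (1). For a distribution $Y$, let $\kappa(Y)=\inf_Q\mathrm{KL}(Y\|Q)$, where $Q$ ranges over all log-concave distributions. For a set $A$, define
$$\Phi(A)=\sum_{i=1}^k\mu_i(A)\left[\log\frac{\mu(A)}{\mu_i(A)}+\kappa\big(\mu_i(\cdot\mid A)\big)\right],$$
omitting terms of mass zero. Clearly $\Phi\ge0$. Since $\mu_i\le Q_i$, we have $\kappa(\mu_i(\cdot\mid A))\le\log(1/\mu_i(A))$. Hence $\Phi$ is finite and
$$\Phi(\mathbb R^d)\le2\sum_{i=1}^k|\mu_i|\log\frac1{|\mu_i|}\le2\log(k+1). \tag{2}$$

**Lemma 3.7 (Potential decrease).** Let $g$ be a tail cut of mass $p$ for $\mu(\cdot\mid A)$. Put $A_s=A\cap B_s$ for $s\in\{0,+,-\}$, and put $O=A_+\cup A_-$. Then
$$\Phi(A)-\sum_s\Phi(A_s)\ \ge\ \frac1{512}\left(\frac{\mu(O)}2-\mu_0(O)\right)\log\frac1p .$$

*Proof.* Both sides scale linearly with the measures, so normalize $\mu(A)=1$. Write $\ell=\log(1/p)$, $a=1/128$ and $p'=\mu(|g\cdot x|>1\mid A)\le p^a$.

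Fix $i\ge1$ and let $Y=\mu_i(\cdot\mid A)$. Put
$$u_s=Y(A_s),\qquad Y_s=Y(\cdot\mid A_s),\qquad u=Y(O),\qquad u'=Y(|g\cdot x|>1).$$
Group $i$ contributes $\mu_i(A)(D_1+D_2)$ to the left side, where
$$D_1=\sum_su_s\log\frac{u_s}{\mu(A_s)}\ge\mathrm{kl}(u\|p),$$
$$D_2=\inf_Q G(Q),\qquad G(Q)=\mathrm{KL}(Y\|Q)-\sum_su_s\kappa(Y_s).$$

*Two bounds on $G$.* Fix a log-concave $Q$ with $\mathrm{KL}(Y\|Q)<\infty$. Let $q=Q(|g\cdot x|>R)$ and $q'=Q(|g\cdot x|>2)$.

Let $\phi:\mathbb R^d\to(0,1]$ be log-concave. Define $Z_0=\int_{B_0}\phi\,dQ$ and $Z_\pm=Q(B_\pm)$. We bound $\kappa(Y_0)$ using the log-concave distribution $\phi\mathbf 1_{B_0}Q/Z_0$, and $\kappa(Y_\pm)$ using $Q(\cdot\mid B_\pm)$. The chain rule gives
$$G(Q)\ge\sum_su_s\log\frac{u_s}{Z_s}+\mathbb E_Y[\mathbf 1_{B_0}\log\phi].$$

Taking $\phi=1$ yields
$$G(Q)\ge\mathrm{kl}(u\|q)\ge0. \tag{3}$$
Next take $\phi=\exp(-(|g\cdot x|-1)_+)$. Then $Z_0\le1-q'/2$ and $Z_\pm\le1$. The entropy of $(u_0,u_+,u_-)$ is at most $3\sqrt u$. Therefore
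$$G(Q)\ge(1-u)\frac{q'}2-3\sqrt u-Ru'. \tag{4}$$

*Active groups.* Call $i$ *active* if $u>p/4$ and $u>u'p/(4p')$. The groups that violate the first condition put total mass at most $p/4$ in $O$, and so do those that violate the second. Thus the active groups put mass at least $p/2-\mu_0(O)$ in $O$.

Since $D_1,D_2\ge0$ for every group, it suffices to show $D_1+D_2\ge u\ell/512$ for active groups.

If $u\ge p^{1-a/2}$, then $D_1\ge u(a\ell/2-1)\ge u\ell/512$ for small $\beta$.

Otherwise $p/4<u<p^{1-a/2}$, and hence $u'<4up'/p\le4p^{a/2}$. We show $G(Q)\ge u\ell/2$ for every $Q$.

- If $q\le p^2$, then (3) gives $G(Q)\ge u(\ell-\log4-1)\ge u\ell/2$.
- If $q>p^2$, then Fact 2.1 with $t=2$ and $r=2048$ gives $q'\ge p^{a/4}/2$. By (4), for small $\beta$,
$$G(Q)\ge\tfrac18p^{a/4}-3p^{1/4}-4Rp^{a/2}\ge p^{1-a/2}\ell\ge u\ell .$$

Thus $D_2\ge u\ell/2$, which completes the proof. ∎

### 3.4 Finding a Regular Cell

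Let $K=K(k')$, with $k'$ as in Algorithm 1, and define
$$\eta(k)=\frac1{20000K}=\Theta(\log^{-16}k).$$

**Proposition 3.8.** Let $P$ be a distribution on $\mathbb R^d\times\{\pm1\}$ whose marginal $\mu$ is $(k,\eta(k))$-covered. Let $\mathcal E$ be an event with $P(\mathcal E)\le\eta(k)$. Algorithm 1 runs in time $\mathrm{poly}(d,k)$. With probability at least $1/2$, it produces an output such that:

1. $\mu(A)\ge k^{-C_2}$;
2. $\omega$ is $K$-regular and $\hat{\mathbb E}\omega\ge1-1/(100K)$;
3. at most a $1/(8K)$ fraction of the sample lies in $\mathcal E$;
4. for all $v$, the sample averages of $y\,\mathrm{clip}(v\cdot x)$ and $\mathbf 1\{y\,v\cdot x>0\}$ are within $1/(100K)$ of their expectations under $P(\cdot\mid A)$.

*Proof.* Write $\eta=\eta(k)$, and let $A_t$ be the cell in round $t$. Call a round *faulty* if any of the following occurs:

- rejection sampling exceeds its cap;
- the event of Lemma 3.5 fails;
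- property 4 fails;
- the empirical frequency of $\mathcal E$ is off by more than $1/(100K)$.

The classes in property 4 have pseudo-dimension $O(d)$. Hence a round with $\mu(A_t)\ge k^{-C_2}$ is faulty with probability at most $1/(50T)$.

For the analysis, freeze $A_t$ as soon as the algorithm stops, a round is faulty, or $\mu(A_t)<k^{-C_2}$. Every split made before freezing uses a tail cut of some mass $p_t\ge(k')^{-4}/8$. Let $O_t$ be its outer region in $A_t$, and let $\ell_t=\log(1/p_t)$. Sums over $t$ below range over these splits.

*The cell stays large.* Given the cells and samples so far, the anchor has distribution $\mu(\cdot\mid A_t)$. Each part is therefore selected with its conditional probability. Apply Lemma 3.7 to the process $\Phi(A_t)/\mu(A_t)$, telescope, and use (2):
$$\mathbb E\sum_t\left(\frac{p_t}2-\frac{\mu_0(O_t)}{\mu(A_t)}\right)\ell_t\le1024\log(k+1). \tag{5}$$

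Let $\rho=d\mu_0/d\mu$. The expectation of the subtracted sum equals
$$\mathbb E\Big[\rho(x^*)\sum_t\mathbf 1\{x^*\in O_t\}\,\ell_t\Big].$$
Whenever $x^*\in O_t$, the quantity $\log(1/\mu(A_t))$ grows by at least $\ell_t$. Treating the last split separately, the inner sum is at most $C_2\log k+\log(8(k')^4)\le6\log k'$. The expectation is thus at most $6\eta\log k'\le1$.

The expected growth of $\log(1/\mu(A_t))$ in one split is the entropy of the three conditional masses. This is at most $p_t(1+\ell_t+\log2)\le2p_t\ell_t$. By (5), the final cell satisfies
$$\mathbb E\log\frac1{\mu(A)}\le4\big(1024\log(k+1)+1\big).$$
The right side does not depend on $C_2$. By Markov's inequality, for large $C_2$ we have $\mu(A)<k^{-C_2}$ with probability at most $1/20$.

*The noise stays small.* The processes $\mu_0(A_t)/\mu(A_t)$ and $P(\mathcal E\mid A_t)$ are nonnegative martingales that start at most at $\eta$. Each ever exceeds $20\eta=1/(1000K)$ with probability at most $1/20$.

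*Termination.* With probability at least $1-3/20-1/50$, none of these bad events occurs. Then every $\mu(\cdot\mid A_t)$ is $(k',20\eta)$-covered, so CutOrCertify never fails. Each split multiplies $\mu(A_t)$ by at most $1-(k')^{-4}/8$, so $T$ splits would bring it below $k^{-C_2}$. Hence some round returns weights, and properties 1–4 hold in that round. ∎

**Corollary 3.9 (Weak learner).** Suppose the marginal of $P$ is $(k,\eta(k))$-covered and $P(y\,w\cdot x\le0)\le\eta(k)$ for some $w$. In time $\mathrm{poly}(d,k)$ one can find $h:\mathbb R^d\to[-1,1]$ such that $\mathbb E_P[yh]\ge k^{-C_3}$ with probability at least $1/2$. Here $C_3$ is universal.

*Proof.* Apply Proposition 3.8 with $\mathcal E=\{y\,w\cdot x\le0\}$. By least squares, find $v$ maximizing $b_\omega\cdot v$ subject to $\|v\|_\omega\le1$. Lemma 3.6 gives $b_\omega\cdot v\ge1/(2\sqrt K)$. Set
$$h=\mathbf 1_A\,\mathrm{clip}\big(v\cdot x/(2\sqrt K)\big).$$
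Regularity gives $\hat{\mathbb E}[\omega|v\cdot x|\mathbf 1\{|v\cdot x|>2\sqrt K\}]\le1/(8\sqrt K)$. Hence $\hat{\mathbb E}[\omega yh]\ge3/(16K)$. Dropping the weights and passing to the population each cost at most $1/(100K)$. Thus $\mathbb E_P[yh]\ge k^{-C_2}/(8K)$. ∎

### 3.5 Proof of Main Theorem

*Proof of Theorem 3.3.* Let $\tilde k=\max\{k_0,k\lceil192/\epsilon^2\rceil\}$, $\eta=\eta(\tilde k)$ and $\theta=\epsilon/4$. Fix a comparator $f(x)=\sigma(w\cdot x)$ with $L(f)\le\mathrm{OPT}+\eta\epsilon/256$, and put $\Delta=L(f)+\tau$. Define
$$\Psi(r)=\tfrac13(|r|-\theta)_+^3,\qquad\psi(r)=\Psi'(r)=\mathrm{sign}(r)(|r|-\theta)_+^2 .$$
For a predictor $F$ with values in $[0,1]$, let $r=y-F(x)$ and $W=\mathbb E|\psi(r)|$. Then $L(F)\le2\theta^2+2W$. We show how to make progress whenever
$$W>\epsilon/8+32\Delta/\eta. \tag{6}$$

*Reduction to a halfspace.* Partition $\mathbb R^d$ into at most $3/\theta$ bins of the form $B=\{z\le F<z+\theta/2\}$. Let $W_B=\mathbb E[|\psi(r)|\mathbf 1_B]$. Let $P_B$ be the law of $(x,\mathrm{sign}(r))$ after reweighting by $|\psi(r)|\mathbf 1_B/W_B$.

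Call an example with $|r|>\theta$ *clean* if $|y-f(x)|\le|r|/2$. Every other example satisfies $|\psi(r)|\le4(y-f(x))^2$. Therefore the numbers
$$e_B=\mathbb E\big[|\psi(r)|\mathbf 1_B\mathbf 1\{\text{not clean}\}\big]+\mu_0(B)$$
sum to at most $4\Delta$.

On a clean example, $f-F$ has the sign of $r$ and magnitude greater than $\theta/2$. So in the bin $B$, clean examples with $r>0$ have $f>z+\theta/2$, and those with $r<0$ have $f<z$. By monotonicity of $\sigma$, their values of $w\cdot x$ lie in two disjoint rays. Hence some threshold strictly separates all but an arbitrarily small mass of the clean examples. (If one ray is empty, take the threshold far enough out.)

*A good bin.* The bins with $W_B<W\theta/6$ have total weight at most $W/2$. The bins with $e_B>\eta W_B/2$ have total weight at most $8\Delta/\eta$, which is less than $W/4$ by (6). So some bin satisfies
$$W_B\ge\epsilon^2/192\qquad\text{and}\qquad e_B\le\eta W_B/2 .$$
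The marginal of $P_B$ is at most $\mathbf 1_B\mu/W_B$, so it is $(\tilde k,\eta)$-covered. Some halfspace strictly classifies all but an $\eta$ fraction of $P_B$. With probability at least $1/2$, Corollary 3.9 therefore returns $h$ with
$$\mathbb E[\psi(r)h\mathbf 1_B]\ge s:=\epsilon^2\tilde k^{-C_3}/192 .$$

*Descent.* Start with $F=0$ and perform $J=\lceil11/s^2\rceil$ rounds. In each round, run the weak learner $O(\log(J/\delta))$ times on every bin. Estimate each resulting correlation within $s/4$ on fresh samples, and let $H=h\mathbf 1_B$ be the best candidate. Replace $F$ by the truncation of $F+sH/8$ to $[0,1]$.

With probability at least $1-\delta/2$, every round in which (6) holds has $\mathbb E[\psi(r)H]\ge s/2$. The function $\psi$ is $4$-Lipschitz on $[-2,2]$, and truncation does not increase $|r|$. Such a round therefore lowers $\mathbb E\Psi(r)$ by at least
$$s^2/16-2(s/8)^2=s^2/32 .$$
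Since $0\le\mathbb E\Psi(r)\le1/3$, some iterate violates (6). That iterate satisfies
$$L(F)\le\frac{3\epsilon}8+\frac{64\Delta}\eta\le\frac{5\epsilon}8+\frac{64(\mathrm{OPT}+\tau)}\eta .$$
Estimate the losses of all iterates within $\epsilon/8$ and output the best. Finally, $1/\eta=O(\log^{16}(2k/\epsilon))$. ∎

## 4 Conclusion

Hidden log-concave groups cost only polynomial time and polylogarithmic factors in the error, however different their shapes are. Two questions remain. The first is whether the ratio can be made independent of $k$ in polynomial time. The second is whether the factor $\log(1/\epsilon)$ can be removed for single-index models under mixtures, as it can for halfspaces.

## References

[ABL17] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *JACM*, 2017.

[ABSS97] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

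[BKL26] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[BKS14] B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. *STOC*, 2014.

[Bor74] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

[CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[DKM26] I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

[DKR23] I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.

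[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[DKS18a] I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.

[DKS18b] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

[GGKS23] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. *NeurIPS*, 2023.

[GHK+23] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, J. Sorrell. Multicalibration as boosting for regression. *ICML*, 2023.

[HRS20] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis of online and differentially private learning. *NeurIPS*, 2020.

[KK09] A. Kalai, V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.

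[KL93] M. Kearns, M. Li. Learning in the presence of malicious errors. *SICOMP*, 1993.

[Kla23] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[KLS09] A. Klivans, P. Long, R. Servedio. Learning halfspaces with malicious noise. *JMLR*, 2009.

[KSS18] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

[Let26] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

[She25] J. Shen. Efficient PAC learning of halfspaces with constant malicious noise rate. *ALT*, 2025.

[Sto26] A. Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105.

[Tal20] K. Talwar. On the error resistance of hinge-loss minimization. *NeurIPS*, 2020.

[WZDD25] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670.

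[Zhe26] Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.

# Supplementary Material

**Organization.** Appendix A covers related work. Appendices B, C and D prove Lemma 2.4, Lemma 3.5 and Theorem 3.4, respectively.

## A Additional Related Work

**Distributional assumptions.** Robust learning of halfspaces under log-concave mixtures is studied in [Tal20, She25]. Those works assume a margin that is large compared with the spread of each component. With only bounded second moments, [GGKS23] obtains error $O(B\sqrt{\mathrm{OPT}})+\epsilon$ for Lipschitz single-index models with weights of norm at most $B$. Domination by a base measure is the smoothness condition of [HRS20]. In our setting the base measure is an unknown mixture.

**Techniques.** Combining outlier removal, an averaging weak learner and boosting goes back to [KLS09]. Our filter follows [DKK+16], with the moment certificates of [KSS18]. Branching on a slowly decaying tail is related to the multifilter of [DKS18b]. Rounding a pseudo-expectation by reweighting and Gaussian sampling comes from [BKS14]. Section 3.5 uses potential-based boosting [KK09] on the level sets of the current predictor, as in [GHK+23]. The ingredient we believe to be new is the notion of a tail cut together with the potential of Lemma 3.7.

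## B Proof of Lemma 2.4

Write $x=b+Az$, where $z$ is isotropic and log-concave, possibly of lower dimension. Then $S=bb^\top+AA^\top$.

The map $Z\mapsto\|AZA^\top\|_{\mathcal L}^2$ is a positive semidefinite quadratic form on symmetric matrices. It therefore equals $\sum_j\mathrm{tr}(B_jZ)^2$ for some symmetric $B_j$. Computing its trace in the standard orthonormal basis gives
$$\sum_j\|B_j\|_F^2=\mathcal L[\|A^\top v\|^4]=\|AA^\top\|_{\mathcal L}^2 .$$
By Fact 2.3,
$$\mathbb E\|Azz^\top A^\top\|_{\mathcal L}^2=\|AA^\top\|_{\mathcal L}^2+\sum_j\mathrm{Var}(z^\top B_jz)\le C\|AA^\top\|_{\mathcal L}^2 .$$

The binary form $8s^4+8t^4-(s+t)^4$ is nonnegative, and hence a sum of squares. Substituting $s=v\cdot b$ and $t=v\cdot Az$ gives
$$\mathbb E\|xx^\top\|_{\mathcal L}^2\le8\|bb^\top\|_{\mathcal L}^2+C\|AA^\top\|_{\mathcal L}^2\le C\|S\|_{\mathcal L}^2 .\qquad∎$$

## C Proof of Lemma 3.5

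### C.1 Decomposition into Spread Pieces

A measure $\mu_i\le Q_i$ may be much narrower than $Q_i$. The next lemma repairs this. It is used only in the analysis.

**Lemma C.1.** A $(k,\tau)$-covered distribution can be written as $\nu_0+\sum_{j\ge1}\nu_j$ with $|\nu_0|\le\tau+1/k$, so that the following holds for each $j\ge1$. We have $|\nu_j|\ge k^{-4}$, and $\nu_j\le Q_j'$ for a log-concave distribution $Q_j'$. Moreover, with $S_j=\mathbb E_{Q'_j}xx^\top$,
$$\nu_j\big(x^\top Mx\ge c_0\,\mathrm{tr}(MS_j)\big)\ge|\nu_j|/2\qquad\text{for all }M\succeq0. \tag{7}$$

*Proof.* Start from (1) and extract pieces greedily. As long as the remainders of $\mu_1,\dots,\mu_k$ have total mass greater than $1/k$, one of them, say $\nu\le Q_i$, has mass at least $k^{-2}$.

Set $A=\mathbb R^d$. Whenever some $M\succeq0$ makes the convex set
$$A'=A\cap\big\{x^\top Mx<c_0\,\mathbb E_{Q_i(\cdot\mid A)}[x^\top Mx]\big\}$$
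satisfy $\nu(A')>\nu(A)/2$, replace $A$ by $A'$. Fact 2.2 gives $Q_i(A')\le Q_i(A)/4$. After $t$ replacements,
$$2^{-t}k^{-2}\le\nu(A)\le Q_i(A)\le4^{-t}.$$
Thus $2^t\le k^2$, and the process stops with $\nu(A)\ge k^{-4}$. Extract the piece $\nu_j=\mathbf 1_A\nu$, with $Q_j'=Q_i(\cdot\mid A)$. The stopping condition is (7). At most $k^4$ pieces are extracted, and $\nu_0$ is what is left. ∎

### C.2 The Procedure

The *filter with threshold $K$* starts from $\omega=1$ and repeats two steps.

1. Let $S=\hat{\mathbb E}[\omega xx^\top]$. Among pseudo-expectations in $v\in\mathrm{range}(S)$ with $\|S\|_{\mathcal L}=1$, maximize $\hat{\mathbb E}[\omega\|xx^\top\|_{\mathcal L}^2]$ within a factor of two. If the value found is at most $K/2$, return $\omega$.
2. Otherwise, call $\|xx^\top\|_{\mathcal L}^2$ the *score* of $x$. Multiply each positive weight by $1-\text{score}/s_{\max}$, where $s_{\max}$ is the largest score of a point with positive weight.

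We apply $\mathcal L$ to forms on $\mathbb R^d$ by restricting them to $\mathrm{range}(S)$. After whitening by $S$, step 1 is a semidefinite program over a fixed, well-conditioned compact set, so it takes polynomial time. Step 2 sets at least one weight to zero, so there are at most $n$ iterations. Evaluation at any $v\in\mathrm{range}(S)$ with $v^\top Sv=1$ is feasible in step 1. Hence returned weights satisfy the moment inequality of Definition 3.2.

Set
$$K=K(k),\qquad b=\frac1{100K},\qquad p_*=\frac{k^{-4}}4,\qquad t_i=\frac{4R^i}{\sqrt\beta},\qquad J=\Big\lceil\log_{64}\log\frac1{p_*}\Big\rceil .$$
Since $R=64^2$, we have $t_J\le C\log^2k$.

CutOrCertify runs the filter with threshold $K$ and returns its weights, unless $\hat{\mathbb E}\omega$ drops below $1-b$. In that case it interrupts the filter. For each $\mathcal L$ computed so far, it then repeats the following trial $\lceil8k^4\log(2/\delta)\rceil$ times.

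- Draw a fresh $x_0\sim\mu$. Skip the trial if $\|x_0x_0^\top\|_{\mathcal L}=0$.
- Form $M=\mathcal L[(v\cdot x_0)^2vv^\top]/\|x_0x_0^\top\|_{\mathcal L}$, which is positive semidefinite. Draw $g\sim N(0,M)$.
- Let $\hat p_i$ be the fraction of the unweighted sample with $|g\cdot x|>t_i$. Return $g/t_i$ if some $0\le i<J$ satisfies
$$p_*\le\hat p_{i+1}\le\beta/2\qquad\text{and}\qquad\hat p_i\le\hat p_{i+1}^{1/64}. \tag{8}$$

If no trial succeeds, the procedure fails. The claim in Lemma 3.5 about returned weights holds by construction.

### C.3 Soundness

By VC theory, with probability at least $1-\delta/4$, every set $\{|g\cdot x|>t\}$ has empirical mass within $p_*/2$ of its true mass. Under (8), the two true masses $p_i$ and $p_{i+1}$ are then between $1/2$ and $3/2$ times their estimates. Thus $k^{-4}/8\le p_{i+1}\le\beta$, and for small $\beta$,
$$p_i\le\tfrac32(2p_{i+1})^{1/64}\le p_{i+1}^{1/128}.$$
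This proves (a).

### C.4 Completeness

Assume $\mu$ is $(k,b/10)$-covered, and apply Lemma C.1. For $k\ge k_0$ we have $|\nu_0|\le b/5$. Give each sample point a hidden index $j$ that records its piece.

**Moment bounds.** Hölder's inequality with exponent $r=4\log k$, Fact 2.2 and Lemma 2.4 give, for every $\mathcal L$ and every $j\ge1$,
$$\int\|xx^\top\|_{\mathcal L}^2\,d\nu_j\le|\nu_j|^{1-1/r}\,Cr^4\,\mathbb E_{Q_j'}\|xx^\top\|_{\mathcal L}^2\le C|\nu_j|\log^4k\,\|S_j\|_{\mathcal L}^2 . \tag{9}$$

We transfer this to the sample, uniformly in $\mathcal L$. On the support of $Q_j'$, write $x=S_j^{1/2}z$ with $z\in\mathrm{range}(S_j)$. Then $\|xx^\top\|_{\mathcal L}^2$ is a combination of the $d^4$ products of four coordinates of $z$. By Cauchy–Schwarz, each coefficient has magnitude at most $\|S_j\|_{\mathcal L}^2$. By Fact 2.2, each product has second moment $O(1)$ under $Q_j'$.

Chebyshev's inequality now shows that, for $n\ge\mathrm{poly}(d,k,1/\delta)$, the following holds with probability at least $1-\delta/4$. Every such product, multiplied by $\mathbf 1\{\text{index}=j\}$, has empirical mean within $|\nu_j|/d^4$ of its expectation. Also, at most a $b/4$ fraction of the points has index $0$. On this event,
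$$\hat{\mathbb E}\big[\mathbf 1\{\text{index}=j\}\|xx^\top\|_{\mathcal L}^2\big]\le C_4|\nu_j|\log^4k\,\|S_j\|_{\mathcal L}^2\qquad\text{for all }\mathcal L\text{ and }j\ge1. \tag{10}$$

**An interruption exposes a wide piece.** Let $\Lambda^2=K/(4C_4\log^4k)$. Suppose that $\|S_j\|_{\mathcal L}\le\Lambda$ for every piece and every computed $\mathcal L$.

By (10), the points of positive index then have total weighted score at most $K/4$ in each iteration. Whenever weights are updated, the total weighted score exceeds $K/2$. So at least half of all removed weight lies on points of index $0$. The removed weight is therefore at most $b/2$, and the filter is not interrupted.

Hence, if the filter is interrupted, some computed $\mathcal L$ and some $j$ satisfy $\|S_j\|_{\mathcal L}>\Lambda$. Fix them, together with the $\omega$ and $S$ from which $\mathcal L$ was computed.

**Rounding.** The function $x\mapsto\langle xx^\top,S_j\rangle_{\mathcal L}$ is a positive semidefinite quadratic form with mean $\|S_j\|_{\mathcal L}^2$ under $Q_j'$. By (7), it is at least $c_0\|S_j\|_{\mathcal L}^2$ on half of $\nu_j$. By (9) and Markov's inequality, $\|xx^\top\|_{\mathcal L}\le C\log^2k\,\|S_j\|_{\mathcal L}$ on three quarters of $\nu_j$. So with probability at least $k^{-4}/4$ over $x_0$,
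$$\mathrm{tr}(MS_j)=\frac{\langle x_0x_0^\top,S_j\rangle_{\mathcal L}}{\|x_0x_0^\top\|_{\mathcal L}}\ge\frac{c\Lambda}{\log^2k}\ge c\sqrt{C_1}\,\log^4k .$$
Cauchy–Schwarz also gives $\mathrm{tr}(MS)\le\|S\|_{\mathcal L}=1$.

Apply Fact 2.2 and Markov's inequality to the Gaussian vector $g$. With probability at least $1/2$,
$$g^\top S_jg\ge c_0\,\mathrm{tr}(MS_j)\qquad\text{and}\qquad g^\top Sg\le4 .$$

For large $C_1$, the first inequality gives $c_0\,g^\top S_jg>t_J^2$. Then (7), applied to $gg^\top$, shows $\mu(|g\cdot x|>t_J)\ge2p_*$. Hence $\hat p_J\ge p_*$. The second inequality, together with $\hat{\mathbb E}\omega\ge1-b$, gives $\hat p_0\le b+4/t_0^2\le\beta/2$.

Thus every $\hat p_i$ lies in $[p_*,\beta/2]$. If (8) failed for all $i<J$, we would get
$$\log(1/\hat p_J)>64^J\log(1/\hat p_0)\ge\log(1/p_*),$$
a contradiction. So each trial with this $\mathcal L$ succeeds with probability at least $k^{-4}/8$, and all of them fail with probability at most $\delta/2$. This proves (b). ∎

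## D Proof of Theorem 3.4

We first obtain the ratio $O(k^3)$ by a cutting-plane method. We then confine the remaining mistakes to a region of mass $\mathrm{poly}(k)\cdot\mathrm{OPT}_\gamma$. Inside that region, Theorem 3.3 is needed only with accuracy $1/\mathrm{poly}(k)$.

Assume $k\ge k_0$, and suppose we are given $m>\mathrm{OPT}_\gamma$. We will find a list of classifiers that, with probability at least $1/2$, contains one of error $O(m\log^{16}k)$. The time will be $\mathrm{poly}(d,k,1/m,\log(1/\gamma))$. The theorem follows by trying every $m$ in a doubling grid from $c\epsilon/\log^{16}k$ to $2$, repeating $O(\log(1/\delta))$ times, and selecting on fresh samples.

Let $P$ be the labeled distribution and $\mu$ its marginal. Fix a unit vector $w^*$ for which the *noisy* examples, those with $y\,w^*\cdot x\le\gamma\|x\|$, have mass at most $m$. Let $\mathcal B$ be the ball of radius $\gamma$ around $w^*$. Every $w'\in\mathcal B$ satisfies $y\,w'\cdot x>0$ on all non-noisy examples.

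Write $\mathrm{err}(w)=P(y\,w\cdot x\le0)$, and set $\Gamma=C_5k^3m$ for a large constant $C_5$. Define the convex wedges
$$V_\pm(w)=\{\pm w\cdot x\le0<\pm w^*\cdot x\},\qquad V(w)=V_+(w)\cup V_-(w).$$
A non-noisy example has $y\,w\cdot x\le0$ exactly when $x\in V(w)$.

### D.1 A Separation Oracle

**Lemma D.1.** Let $\mathrm{err}(w)\ge\Gamma/2$. In time $\mathrm{poly}(d,k,1/m,1/\delta')$ one can find $b$ such that, with probability at least $1-\delta'$, we have $b\cdot w\le0<b\cdot w'$ for all $w'\in\mathcal B$.

*Proof.* Sample from $P$ conditioned on $y\,w\cdot x\le0$. Noisy examples have conditional mass at most $\lambda=2m/\Gamma$. Restricting each component to each wedge gives
$$\mathbf 1_{V(w)}\,\mu/\mathrm{err}(w)=\sum_{j=1}^{2k}a_jQ_j'$$
with log-concave $Q_j'$. Let $S_j=\mathbb E_{Q_j'}xx^\top$.

The conditional marginal is therefore $\nu_0+\sum_j\nu_j$, where $\nu_j\le a_jQ_j'$, $|\nu_j|\ge a_j-\lambda$ and $|\nu_0|\le\lambda$. Merge all pieces with $a_j<1/(20k)$ into $\nu_0$. For large $C_5$, the remaining pieces have $|\nu_j|\ge0.99a_j$.

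With probability at least $1-\delta'$, the sample has the following properties.

- At most a $1/4$ fraction has index $0$, and at most a $2\lambda$ fraction is noisy.
- For all $j\ge1$ and all $\mathcal L$, we have $\hat{\mathbb E}[\mathbf 1\{\text{index}=j\}\|xx^\top\|_{\mathcal L}^2]\le Ca_j\|S_j\|_{\mathcal L}^2$. This follows from Lemma 2.4 and the argument for (10).
- For all $j\ge1$ and all $v$, the points of index $j$ with $(v\cdot x)^2\ge c_0v^\top S_jv$ have empirical mass at least $0.7a_j$. This follows from Fact 2.2 and VC theory.

Run the filter of Appendix C.2, without interruption, with a threshold $K_1$ chosen below. We claim that the weight removed from points of positive index never exceeds $1/(100k)$.

While this holds, that weight is at most $a_j/5$ for each $j$, so the third property gives $S\succeq(c_0a_j/2)S_j$. Thus $\|S_j\|_{\mathcal L}\le C/a_j$. The total weighted score of the points of positive index is then at most $\sum_jC/a_j\le C_6k^2$. Take $K_1=200C_6k^3$. Each update then takes at most a $1/(100k)$ fraction of the weight it removes from these points. Since the total weight removed is at most $1$, the claim follows by induction.

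The returned weights therefore have mean at least $1/2$, so they are $K_1$-regular. For large $C_5$ we have $2\lambda\le1/(8K_1)$, and Lemma 3.6 gives $b_\omega\cdot w'>0$ for every $w'\in\mathcal B$. Also $b_\omega\cdot w\le0$, because $y\,w\cdot x\le0$ on the whole sample. ∎

Let $\mathcal C\supseteq\mathcal B$ be a convex set with a separation oracle. Define $\mathrm{Fit}(\mathcal C)$ to be the ellipsoid method, started from the ball of radius $2$, with the following rule at each center $w$.

- If $w\notin\mathcal C$, cut using the oracle for $\mathcal C$.
- Otherwise, estimate $\mathrm{err}(w)$ within $\Gamma/4$. Return $w$ if the estimate is at most $3\Gamma/4$, and cut using Lemma D.1 if it is not.

No cut removes a point of $\mathcal B$. So within $O(d^2\log(2/\gamma))$ steps, $\mathrm{Fit}(\mathcal C)$ returns $w\in\mathcal C$ with $\mathrm{err}(w)\le\Gamma$.

We always stop Fit after this many steps. Any vector it returns has error at most $\Gamma$, even if $\mathcal C\not\supseteq\mathcal B$. We choose the confidence parameters so that all error estimates and all calls to Lemma D.1 below succeed together with probability at least $0.9$.

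### D.2 Covering the Mistakes

Let $w_0=\mathrm{Fit}(\mathbb R^d)$. For a vector $w_t$, write $h_t(x)=\mathrm{sign}(w_t\cdot x)$, with $\mathrm{sign}(0)=-1$. Put $k_1=2k\lceil2\Gamma/m\rceil=O(k^4)$ and $\eta=\eta(k_1)$. Let $K$ be the regularity constant of Proposition 3.8 for $k_1$.

Start with $U=\emptyset$ and perform $T_1=\mathrm{poly}(k)$ rounds. Round $t$ has three steps, and leaves $U$ unchanged if a subroutine gives no output.

1. Run Algorithm 1 with parameter $k_1$ on $P'=P(\cdot\mid h_0(x)\ne y,\ x\notin U)$.
2. Using its weights, form the convex cone $\mathcal C=\{w:b_\omega\cdot w>\|w\|_\omega/(4\sqrt K)\}$. Compute $w_t=\mathrm{Fit}(\mathcal C)$.
3. Add the set $\{h_t\ne h_0\}$ to $U$.

Suppose a round begins with uncovered mass $P(h_0\ne y,\ x\notin U)\ge m/\eta$. Then noisy examples have $P'$-mass at most $\eta$. The other examples lie in $V(w_0)$, which has $\mu$-mass at most $\Gamma+m\le2\Gamma$. Thus $\mathbf 1_{V(w_0)}\mu$ is at most $2\Gamma$ times a sum of $2k$ log-concave distributions. Consequently the marginal of $P'$ is $(k_1,\eta)$-covered.

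Apply Proposition 3.8 with $\mathcal E$ the set of noisy examples. Its conclusions hold with probability at least $1/2$. In that case Lemma 3.6 gives $\mathcal B\subseteq\mathcal C$, so Fit returns some $w_t\in\mathcal C$. By Cauchy–Schwarz,
$$\frac{\|w_t\|_\omega}{4\sqrt K}<b_\omega\cdot w_t\le\|w_t\|_\omega\big(\hat{\mathbb E}\,\mathbf 1\{y\,w_t\cdot x>0\}\big)^{1/2}.$$
Properties 1 and 4 of the proposition then give
$$P'(y\,w_t\cdot x>0)\ge\frac{k_1^{-C_2}}{20K}.$$
These examples satisfy $h_t=y\ne h_0$, so they become covered.

The uncovered mass starts at no more than $\Gamma=C_5k^3m$. While it is at least $m/\eta$, each round shrinks it by a factor $1-k^{-C}$ with probability at least $1/2$. Hence, for a suitable polynomial $T_1$, with overall probability at least $0.8$ we end with
$$P(h_0\ne y,\ x\notin U)\le m/\eta .$$
Moreover, each set $\{h_t\ne h_0\}$ is a union of two convex sets and has mass at most $2\Gamma$. In particular, $\mu(U)\le2\Gamma T_1$.

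### D.3 Learning Inside the Cover

If $\mu(U)\le m$, then $h_0$ already has error at most $m/\eta+m$.

Otherwise, restricting each component to each of the at most $2T_1$ convex sets shows that $\mu(\cdot\mid U)$ is $(T_1k_1,0)$-covered. The halfspace of $w^*$ has conditional error at most $m/\mu(U)$ on $U$.

Recode the labels as $\{0,1\}$. Apply Theorem 3.3 to $P(\cdot\mid U)$ with $\delta=1/10$ and accuracy $\epsilon'=m/(2\Gamma T_1)=1/\mathrm{poly}(k)$, and threshold its output. Use the resulting classifier on $U$, and use $h_0$ outside $U$. The total error is at most
$$\frac m\eta+4\mu(U)\left(C\log^{16}\Big(\frac{2T_1k_1}{\epsilon'}\Big)\frac m{\mu(U)}+\epsilon'\right)=O(m\log^{16}k).$$
The list consisting of this classifier and $h_0$ has the required property. ∎
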